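# The Curse of Dimensionality in Private Sparse PCA Ends at the Ramanujan Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an eigengap can replace eigenvector sparsity in differentially private (DP) principal component analysis, when the covariance has at most $k$ nonzero entries per row. It can, and we find exactly how large it must be. For each fixed $k\ge4$, the problem changes abruptly when the promised ratio $\lambda_1/\lambda_2$ crosses
$$\kappa_k:=\frac12+\frac{k-1}{4\sqrt{k-2}}.$$
Above $\kappa_k$, the pure DP sample complexity in dimension $d$ is $\Theta(\log(d)/\epsilon)$, attained in polynomial time. At or below $\kappa_k$, it is $\Theta(d/\epsilon)$.

Approximate DP does not move the threshold. It needs $\widetilde\Theta(\sqrt d/\epsilon)$ samples below $\kappa_k$ and $\widetilde\Omega(d^{1/6}/\epsilon)$ at $\kappa_k$, even to obtain any fixed correlation with the leading eigenvector of a Gaussian. This also settles an open problem of Kumar, Pandey, Sarkar and Tian. For large $k$ there are further transitions: for example, the pure DP complexity jumps from $\widetilde\Theta(k/\epsilon)$ to $\widetilde\Theta(k^2/\epsilon)$ as the ratio falls past $\sqrt k/2$.

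## 1 Introduction

We consider private recovery of the leading eigenvector of a $d\times d$ covariance matrix that is $k$-row-column sparse ($k$-RCS), meaning that every row and column has at most $k$ nonzero entries. Without privacy, a constant eigengap and $O(k^2\log d)$ samples are enough [BL08].

Kumar, Pandey, Sarkar and Tian [KPST26] showed that privacy changes this picture. They gave an approximate DP algorithm using $\mathrm{poly}(k,\log d)$ samples when the eigenvector is itself $k$-sparse. Without that promise, they proved that pure DP needs $\Omega(d/\epsilon)$ samples at relative gap $1/100$. They left open whether approximate DP also needs $\mathrm{poly}(d)$ samples.

These results treat eigenvector sparsity as the assumption that decides the dependence on $d$, and the eigengap as a constant factor. However, their hard instances are built from expanders, and a sparse graph cannot expand arbitrarily well. This suggests two questions.

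> *Can an eigengap independent of $d$ remove the curse of dimensionality, with no assumption on the eigenvector?*
>
> *If so, exactly how large must it be?*

### 1.1 Our results

We use the $k$-sparse covariance model of [KPST26], parameterized by the eigenvalue ratio.

**Model 1.** Fix known parameters $k\le d$, $\kappa>1$, $\sigma>0$ and $K\ge2$. An unknown $k$-RCS matrix $\Sigma\succeq0$, with unit leading eigenvector $v$, satisfies
$$\lambda_1(\Sigma)\ge\kappa\lambda_2(\Sigma),\qquad \lambda_1(\Sigma)\ge\sigma^2/K.$$
We observe $n$ i.i.d. samples from a $\sigma$-sub-Gaussian distribution with covariance $\Sigma$. We write $\gamma:=1-1/\kappa$.

**Problem 1.** Given $\epsilon\in(0,1]$, $\delta\in[0,1)$ and $\Delta,\beta\in(0,1)$, output an $(\epsilon,\delta)$-DP unit vector $\hat v$ such that $\sin^2\angle(\hat v,v)\le\Delta$ with probability at least $1-\beta$.

**An exact threshold.** Our main result, Theorem 6, is summarized in Table 1. The number $\kappa_k$ is the ratio guaranteed by a $(k-1)$-regular Ramanujan graph, once $2\sqrt{k-2}\,I$ is added to its adjacency matrix. For example, $\kappa_{11}=4/3$.

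*Table 1. Sample complexity for fixed $k\ge4$, $\kappa$, $K$ and $\Delta$, with $\beta=1/3$. The last column takes $0<\delta\le\epsilon/\sqrt d$.*

| | Non-private [BL08] | Pure DP | Approximate DP |
|---|---|---|---|
| $\kappa>\kappa_k$ | $O(\log d)$ | $\Theta(\log(d)/\epsilon)$ | $O(\log(d)/\epsilon)$ |
| $\kappa=\kappa_k$ | $O(\log d)$ | $\Theta(d/\epsilon)$ | $\Omega(d^{1/6}/(\epsilon\log d))$ |
| $\kappa<\kappa_k$ | $O(\log d)$ | $\Theta(d/\epsilon)$ | $\widetilde\Theta(\sqrt d/\epsilon)$ |

The lower bounds use Gaussian data and hold for every $\Delta<1$. The model of [KPST26] restricts to $\kappa<2$. In that range, the answer to their open problem is a $\sqrt d$ lower bound for every fixed $k\ge36$, while for $4\le k\le35$ it depends on the gap.

The first row rests on a deterministic fact, Theorem 1. Above $\kappa_k$, the norm $\|v\|_1$ is bounded independently of $d$, whatever the support, signs and weights of $\Sigma$. At $\kappa_k$, it can equal $\sqrt d$.

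**Further transitions for large $k$.** Theorem 7 lets $k$ grow with $d$ and takes $\kappa=c\sqrt k$. Then $\mathrm{poly}(k,\log d)$ samples suffice under pure DP if and only if $c>1/4$. We determine the exponent of $k$ on the ranges in Table 2.

*Table 2. Pure DP sample complexity for $\kappa=c\sqrt k$, large $k$ and $d\ge k^5$. Entries are tight up to constants. The factor $1/\epsilon$ is omitted.*

| Range of $c$ | Sample complexity | Values of $k$ |
|---|---|---|
| $c>1/2$ | $k\log(ed/k)$ | all |
| $2^{1/2}/4<c<1/2$ | $k^2\log(ed/k^2)$ | all |
| $2^{1/3}/4<c\le2^{1/2}/4$ | $k^3\log(ed/k^3)$ | $k-2$ an odd power of $2$ |
| $2^{1/5}/4<c\le1/\sqrt{12}$ | $k^5\log(ed/k^5)$ | $k-2$ an odd power of $3$ |
| $c\le1/4$ | $d$ | all |

We do not determine the exponent of $k$ on the remaining ranges. Nor do we determine the approximate DP exponent of $d$ at the single point $\kappa=\kappa_k$, where it lies in $[1/6,1/2]$. We have not optimized the dependence on $\Delta$ or $K$.

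### 1.2 Related work

**Private estimation with a sparse covariance.** The closest work is [KPST26], which improved on [WX21]. Besides the results above, it proves an approximate DP lower bound for PCA on a family with $\sigma^2/\lambda_1=\Theta(d)$. That family needs $\Omega(d)$ samples even without privacy. Zhang [Zha26] then reduced the cost of estimating the whole covariance to $\widetilde O(k^2+k\sqrt d/\epsilon)$. To our knowledge, this was the best dependence on $d$ available for Problem 1 at any fixed $\kappa$. From [KPST26] we borrow the use of sign-conjugated expanders as hard covariances. Our Theorem 2 is a variant of their exponential mechanism over supports.

**Large gaps without sparsity.** Singhal and Steinke [SS21] showed that approximate DP subspace estimation becomes dimension-free when the eigenvalue ratio is polynomially large in $d$. Peter, Tsfadia and Ullman [PTU24] proved related lower bounds. The ratio we need does not depend on $d$.

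**Alon–Boppana bounds.** The classical bound [Nil91] has extensions to weighted graphs [ST18, PS24], in which the weights are nonnegative and the trivial eigenvector is known in advance. Here signs are arbitrary and the eigenvector is the object to be controlled. Applying Chebyshev polynomials to a sparse matrix is an old device, used for decay estimates [DMS84] and diameter bounds [LPS88].

**Lower bound techniques.** Our pure DP bound is a packing argument in the style of [HT10]. Our approximate DP bound uses fingerprinting [BUV14] in its score form [CWZ23]. Its prior, which leaves only a small fraction of the coordinates undecided, follows the padding idea and the $\tanh$ parameterization of [PTU24]. Our contribution there is to realize such a prior by Gaussians with no increase in sparsity and almost no loss of gap.

## 2 Preliminaries

**Notation.** Logarithms are natural. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ for the operator, trace and entrywise maximum norms. The all-ones vector is $\mathbf 1$, and $\mathrm{clip}_B$ is entrywise projection onto $[-B,B]$. A random vector $x$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{\langle u,x\rangle}\le e^{\sigma^2\|u\|_2^2/2}$ for all $u$.

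The Chebyshev polynomial $T_t$ has degree $t$ and leading coefficient $2^{t-1}$. It is bounded by $1$ in absolute value on $[-1,1]$, and $T_t(\frac{z+z^{-1}}2)=\frac{z^t+z^{-t}}2$.

**Linear algebra and concentration.** For symmetric $A$, let $v_1(A)$ be a unit leading eigenvector and let $\mathrm{gap}(A):=\lambda_1(A)-\lambda_2(A)$. For every unit vector $u$,
$$u^\top Au\le\lambda_1(A)\cos^2\angle(u,v_1(A))+\lambda_2(A)\sin^2\angle(u,v_1(A)).\tag{1}$$

**Fact 1** (Corollary 1, [YWS15]). For symmetric $A,A'$, we have $\mathrm{gap}(A)\cdot\sin\angle(v_1(A),v_1(A'))\le2\|A-A'\|_{\rm op}$.

For an accuracy parameter $a\in(0,1)$ and samples $x^{(1)},\dots,x^{(n)}$, define
$$\Lambda:=\frac{\log(8/a)}a,\qquad B:=2\sigma^2a\Lambda,\qquad Q(u,w):=\frac1n\sum_{r=1}^n\mathrm{clip}_B\big(\langle u,x^{(r)}\rangle\langle w,x^{(r)}\rangle\big).\tag{2}$$
Replacing one sample changes $Q(u,w)$ by at most $2B/n$.

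**Lemma 1.** Under Model 1, for unit vectors $u,w$,
$$\Pr\big[|Q(u,w)-u^\top\Sigma w|>a\sigma^2\big]\le2e^{-n/(32\Lambda^2)}.$$

*Proof.* We have $\mathbb E(\langle u,x\rangle^2-B)_+\le\int_B^\infty2e^{-y/(2\sigma^2)}dy=a\sigma^2/2$, and likewise for $w$. Since $|\langle u,x\rangle\langle w,x\rangle|\le\frac12(\langle u,x\rangle^2+\langle w,x\rangle^2)$, convexity bounds the clipping bias by $a\sigma^2/2$. Apply Hoeffding's inequality with deviation $a\sigma^2/2$. ∎

**Differential privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\epsilon\Pr[\mathcal A(X')\in E]+\delta$ for all events $E$ and all datasets $X,X'$ that differ in one sample. The case $\delta=0$ is pure DP, or $\epsilon$-DP. We use basic composition, postprocessing, and two standard mechanisms.

**Fact 2** (Sections 3.3 and 3.4, [DR14]).

1. Adding i.i.d. $\mathrm{Lap}(\xi/\epsilon)$ noise to a vector with $\ell_1$ sensitivity $\xi$ is $\epsilon$-DP.
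2. Suppose scores $(q_u)_{u\in\mathcal N}$ each have sensitivity $\xi$. Sampling $u$ with probability proportional to $e^{\epsilon q_u/(2\xi)}$ is $\epsilon$-DP. With probability at least $1-\beta$, the sampled score is within $\frac{2\xi}\epsilon\log\frac{|\mathcal N|}\beta$ of the maximum.

## 3 Localization Above the Ramanujan Bound

In this section, we show that a large eigenvalue ratio forces $v$ to have small $\ell_1$ norm. Let
$$N_t:=1+(k-1)\sum_{j=0}^{t-1}(k-2)^j\le k^t.$$
This bounds the size of a radius-$t$ ball in a graph of maximum degree $k-1$.

**Theorem 1.** Let $k\ge3$, and let $\Sigma\succeq0$ be nonzero and $k$-RCS with $\lambda_1\ge\kappa\lambda_2$, where $\kappa>1$. For every integer $t\ge1$, its unit leading eigenvector satisfies
$$\frac1{\|v\|_1}\ge\frac1{\sqrt{N_t}}-\frac1{T_t(2\kappa-1)}.$$

*Proof.* Join $i\ne j$ when $\Sigma_{ij}\ne0$. Since $\Sigma\succeq0$, every nonzero row has a nonzero diagonal entry, so this graph has maximum degree at most $k-1$. Set
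$$P:=T_t\Big(\frac{2\kappa}{\lambda_1}\Sigma-I\Big),\qquad\tau:=T_t(2\kappa-1)\ge1.$$
The entry $P_{ij}$ vanishes unless $i$ and $j$ are within distance $t$. Hence each column of $P$ has at most $N_t$ nonzero entries.

The matrix inside $T_t$ has eigenvalue $2\kappa-1$ on $v$, and its other eigenvalues lie in $[-1,1]$. Therefore $Pv=\tau v$ and $\|Pe_j\|_2\le\tau|v_j|+1$. Applying Cauchy–Schwarz to each column gives
$$\tau\|v\|_1=\|Pv\|_1\le\sum_j|v_j|\,\|Pe_j\|_1\le\sqrt{N_t}\sum_j|v_j|(\tau|v_j|+1)=\sqrt{N_t}\,(\tau+\|v\|_1).$$
Divide by $\tau\|v\|_1\sqrt{N_t}$. ∎

The bound is useful when the Chebyshev polynomial outgrows the square root of the ball size.

**Corollary 1.** In the setting of Theorem 1, the following hold.

1. Let $k\ge4$ and $\kappa>\kappa_k$, and define $z>1$ by $2\kappa-1=\frac{z+z^{-1}}2$. Then $z>\sqrt{k-2}$, and
$$\|v\|_1^2\le12(k-2)^t\quad\text{for}\quad t=\Big\lceil\frac{\log7}{\log(z/\sqrt{k-2})}\Big\rceil.$$
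2. Fix an integer $t\ge1$ and $c>2^{1/t}/4$. If $\kappa=c\sqrt k$ and $k$ is large enough, then $\|v\|_1^2=O_{c,t}(k^t)$.

*Proof.* For the first claim, $2\kappa_k-1=\frac12(\sqrt{k-2}+1/\sqrt{k-2})$, so $z>\sqrt{k-2}$. Since $k\ge4$, we have $N_t\le3(k-2)^t$. For the stated $t$,
$$T_t(2\kappa-1)\ge\tfrac12z^t\ge\tfrac72(k-2)^{t/2}\ge2\sqrt{N_t}.$$
Theorem 1 then gives $\|v\|_1^2\le4N_t$.

For the second claim, use $N_t\le k^t$ and $T_t(2c\sqrt k-1)/k^{t/2}\to(4c)^t/2>1$. ∎

## 4 Private PCA: Algorithms

In this section, we give two pure DP algorithms that use a known bound $\|v\|_1^2\le s$, where $1\le s\le d$. The first has optimal dependence on $s$ and $d$. The second runs in polynomial time.

### 4.1 A sample-optimal algorithm

**Theorem 2.** Suppose $\|v\|_1^2\le s$ in Model 1. Let $\alpha:=\gamma\Delta/4$, and take $a:=\alpha/K$ in (2). There is an $\epsilon$-DP algorithm that solves Problem 1 with
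$$n=O\Big(\Big(\Lambda^2+\frac\Lambda\epsilon\Big)\Big(\frac s\alpha\log\frac{ed}s+\log\frac1\beta\Big)\Big).$$

*Proof.* Let $m:=\lceil s/\alpha\rceil$. Let $\mathcal N$ consist of the normalizations of all nonzero vectors in $\mathbb Z^d$ with $\ell_1$ norm at most $m$. Then $|\mathcal N|\le\binom{2d+m}m\le(3ed/s)^m$. The algorithm applies Fact 2(2) to the scores $Q(u,u)$ for $u\in\mathcal N$, so it is $\epsilon$-DP.

We find a good candidate by Maurey's sampling argument. Let $Y$ equal $\|v\|_1\mathrm{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. The average of $m$ independent copies has expected squared distance at most $s/m\le\alpha<1$ from $v$. Thus some $u\in\mathcal N$ has $\sin^2\angle(u,v)\le\alpha$, and hence $u^\top\Sigma u\ge(1-\alpha)\lambda_1$.

For the stated $n$, Lemma 1 and Fact 2 show that, with probability at least $1-\beta$, all scores are accurate to $a\sigma^2$ and the mechanism loses at most $a\sigma^2$. Since $a\sigma^2\le\alpha\lambda_1$, we obtain $\hat v^\top\Sigma\hat v\ge(1-4\alpha)\lambda_1$. By (1), $\sin^2\angle(\hat v,v)\le4\alpha/\gamma=\Delta$. ∎

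### 4.2 A polynomial-time algorithm

We first build a proxy for $vv^\top$ whose sensitivity is dimension-free on every input. For symmetric $Y$, let $t_i$ be the $(k+1)$-st largest magnitude in row $i$, or $0$ if $k=d$. Define
$$\Phi(Y)_{ij}:=\mathrm{sign}(Y_{ij})\big(|Y_{ij}|-\max\{t_i,t_j\}\big)_+,$$
$$W(Y):=\mathrm{gap}(\Phi(Y))\cdot v_1(\Phi(Y))v_1(\Phi(Y))^\top.$$

**Lemma 2.** Under Model 1, $W(\Sigma)=\mathrm{gap}(\Sigma)vv^\top$. Moreover, for all symmetric $Y,Y'$,
$$\|W(Y)-W(Y')\|_*\le24k\|Y-Y'\|_{\max}.$$

*Proof.* The matrix $\Phi(Y)$ is always symmetric and $k$-RCS, and $\Phi$ fixes symmetric $k$-RCS matrices. This gives the first claim.

Order statistics are $1$-Lipschitz in the maximum norm, and soft thresholding is $1$-Lipschitz in each argument. So $\Phi(Y)-\Phi(Y')$ is $2k$-RCS with entries bounded by $2\|Y-Y'\|_{\max}$. Its operator norm $E$ is therefore at most $4k\|Y-Y'\|_{\max}$.

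Write $W(Y)=guu^\top$ and $W(Y')=g'u'u'^\top$. By Weyl's inequality and Fact 1,
$$\|W(Y)-W(Y')\|_*\le|g-g'|+2g\sin\angle(u,u')\le2E+4E.\qquad∎$$

**Algorithm 1.** Set $\alpha:=\Delta/100$ and $m:=\min\{d,\lceil s/\alpha\rceil\}$. Take $a:=\gamma\alpha/(24kK)$ in (2), and set $\xi:=48kB/n$.

1. Form $\widehat\Sigma_{ij}:=Q(e_i,e_j)$ and $W:=W(\widehat\Sigma)$.
2. Add i.i.d. $\mathrm{Lap}(2\xi/\epsilon)$ noise to the numbers $W_{ii}$. Let $S$ index the $m$ largest results.
3. Add i.i.d. $\mathrm{Lap}(2m\xi/\epsilon)$ noise to the entries of $W_{S\times S}$ on and above the diagonal. Extend symmetrically, and pad with zeros to obtain a $d\times d$ matrix $\widetilde W$.
4. Return $v_1(\widetilde W)$.

**Theorem 3.** Algorithm 1 is $\epsilon$-DP and runs in polynomial time. If $\|v\|_1^2\le s$ in Model 1, it solves Problem 1 with
$$n=O\Big(\Big(\Lambda^2+\frac{m^2\Lambda}\epsilon\Big)\log\frac{2d}\beta\Big).$$
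For constant $K,\gamma,\Delta,\beta$, this is $O\big((k^2\log^2k+s^2k\log(k)/\epsilon)\log d\big)$.

*Proof.* The algorithm uses $O(nd^2)$ arithmetic operations, sorting, and two eigendecompositions.

**Privacy.** By Lemma 2, $W$ has trace-norm sensitivity at most $\xi$. Hence its diagonal has $\ell_1$ sensitivity at most $\xi$. Any fixed $m\times m$ block has Frobenius sensitivity at most $\xi$, and so entrywise $\ell_1$ sensitivity at most $m\xi$. Steps 2 and 3 are therefore each $\epsilon/2$-DP.

**Utility.** Let $g:=\mathrm{gap}(\Sigma)\ge\gamma\sigma^2/K$, so that $24ka\sigma^2\le\alpha g$. For the stated $n$, two events hold together with probability at least $1-\beta$:

- By Lemma 1, $\|\widehat\Sigma-\Sigma\|_{\max}\le a\sigma^2$. Lemma 2 then gives $\|W-gvv^\top\|_*\le\alpha g$.
- Every Laplace variable has magnitude at most $\frac{2m\xi}\epsilon\log\frac{4d^2}\beta\le\alpha g/m$.

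Let $S^\star$ index the $m$ largest coordinates of $v$ in magnitude, and let $v_S$ denote $v$ with the entries outside $S$ set to zero. Coordinates outside $S^\star$, if any, have magnitude at most $\|v\|_1/m$. Thus $\|v-v_{S^\star}\|_2^2\le\alpha$.

The selection rule gives $\sum_{i\in S}W_{ii}\ge\sum_{i\in S^\star}W_{ii}-2\alpha g$. Replacing $W$ by $gvv^\top$ changes each sum by at most $\alpha g$, so $\|v-v_S\|_2^2\le5\alpha$. Consequently,
$$\|\widetilde W-gvv^\top\|_{\rm op}\le2\alpha g+g\|v_Sv_S^\top-vv^\top\|_{\rm op}\le g\big(2\alpha+2\sqrt{5\alpha}\big)\le5g\sqrt\alpha.$$
Fact 1 gives $\sin^2\angle(\hat v,v)\le100\alpha=\Delta$. ∎

## 5 Private PCA: Lower Bounds

In this section, we show that a single sparse matrix with a flat leading eigenvector yields lower bounds under both notions of privacy.

**Definition 1.** For $\kappa_0>1$, a *$(k,m,\kappa_0)$-seed* is an $m\times m$ $k$-RCS matrix $C\succeq0$ such that $C\mathbf1=\kappa_0\mathbf1$ and all other eigenvalues are at most $1$.

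Our seeds come from three known existence results. In each, "nontrivial" refers to the orthogonal complement of $\mathbf1$.

**Fact 3.**

1. (From Theorem 1.2, [HMY24].) For each $h\ge3$ there is $c_h>0$ such that, for all large even $m$, some $h$-regular graph on $m$ vertices has all nontrivial eigenvalues of magnitude at most $(2-c_hm^{-2/3})\sqrt{h-1}$.
2. ([MSS18].) For all $m\ge h\ge3$, some sum of $h$ permutation matrices of order $m$ has all nontrivial singular values at most $2\sqrt{h-1}$.
3. (Section 6.5, [BCN89]; Chapter 7, [VM98].) There is a symmetric $0/1$ matrix of order $1+q+\dots+q^t$, with row sums $q+1$ and nontrivial eigenvalues of magnitude at most $\sqrt{jq}$, in each of these cases:
   - $(t,j)=(2,1)$ and $q$ is prime;
   - $(t,j)=(3,2)$ and $q$ is an odd power of $2$;
   - $(t,j)=(5,3)$ and $q$ is an odd power of $3$.

For item 1, [HMY24] prove that for a random $h$-regular graph, both $\lambda_2-2\sqrt{h-1}$ and $-\lambda_m-2\sqrt{h-1}$ converge to the Tracy–Widom$_1$ law after multiplication by a constant times $m^{2/3}$. That law puts about $0.83$ of its mass below $0$, and hence more than $0.6$ below some negative number. A union bound gives the claim. The matrices in item 3 are incidence matrices of projective planes, generalized quadrangles and generalized hexagons, made symmetric by a polarity.

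**Lemma 3.** There are $(k,m,\kappa_0)$-seeds with $\kappa_0\le m$ in each of the following cases.

1. $k\ge4$ is fixed, $m$ is large and even, and $\kappa_0\ge\kappa_k+\Omega_k(m^{-2/3})$.
2. $m\ge k\ge9$ and $\kappa_0>\sqrt k/4$.
3. $(t,j,q)$ is as in Fact 3(3), $k=q+2$, $m=1+q+\dots+q^t$, and $\kappa_0>\sqrt{k/(4j)}$.

*Proof.* Let $A$ be a symmetric $0/1$ matrix of order $m$ with row sums $h$ and nontrivial eigenvalues in $[-\mu,\mu]$, where $1\le\mu<h$. Then $(A+\mu I)/(2\mu)$ is an $(h+1,m,\frac12+\frac h{2\mu})$-seed. This gives items 1 and 3, using $(q+1)^2/q>q+2$ for the latter.

For item 2, take $A$ from Fact 3(2) with $h=\lfloor\sqrt k\rfloor$. The matrix $AA^\top/(4(h-1))$ is $h^2$-RCS, and is a seed with $\kappa_0=\frac{h^2}{4(h-1)}>\frac{h+1}4$. ∎

By rescaling the data, we may assume $\sigma^2=\kappa_0$ in both proofs below.

### 5.1 Pure DP lower bound

**Theorem 4.** Suppose a $(k,m,\kappa_0)$-seed exists with $m\le d$ and $\kappa_0\ge\kappa$. Every $\epsilon$-DP algorithm that solves Problem 1 with $\beta=1/3$ on the Gaussian instances of Model 1 satisfies
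$$\epsilon n\ge\frac{1-\Delta}4\,m\log\big(e\lfloor d/m\rfloor\big)-\log3.$$

*Proof.* Let $C$ be the seed, $b:=\lfloor d/m\rfloor$ and $\ell:=\log(eb)$. Fix disjoint sets $J_1,\dots,J_m\subseteq[d]$ of size $b$. Let $U\in\mathbb R^{d\times m}$ have independent columns, with column $i$ uniform on $\{\pm e_j:j\in J_i\}$. Then $\mathcal N(0,UCU^\top)$ is an instance of Model 1, with $v=U\mathbf1/\sqrt m$.

Fix a unit vector $u$. For integers $r\ge1$, we have $\ell^r/b=e\ell^re^{-\ell}\le r^r\le(2r)!/r!$. Hence, for real $y$,
$$\frac1b\sum_{j\in J_i}\cosh(yu_j)\le1+\sum_{r\ge1}\frac{(y^2\|u_{J_i}\|_2^2)^r}{b\,(2r)!}\le\exp\Big(\frac{y^2\|u_{J_i}\|_2^2}\ell\Big).$$
Multiplying over $i$ gives $\mathbb Ee^{y\sqrt m\langle u,v\rangle}\le e^{y^2/\ell}$. By a Chernoff bound,
$$\Pr_U\big[\langle u,v\rangle^2\ge1-\Delta\big]\le2e^{-(1-\Delta)m\ell/4}.$$

The same bound holds when $u$ is the algorithm's output on the all-zero dataset, since that output is independent of $U$. By group privacy, running on the real samples increases the success probability by a factor of at most $e^{\epsilon n}$. Thus $\frac23\le2e^{\epsilon n-(1-\Delta)m\ell/4}$. ∎

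### 5.2 Approximate DP lower bound

For approximate DP, we interpolate continuously between sign patterns. Doing so on every coordinate would lose a constant fraction of the gap and miss the threshold. We therefore interpolate on a small random set of coordinates.

**Construction 1.** Let $C$ be a $(k,m,\kappa_0)$-seed, let $\eta\in(0,1/26)$, and set $L:=\frac12\log(2/\eta)$.

- Put each $i\in[m]$ in a set $F$ independently with probability $\eta$.
- Given $F$, draw the $\theta_i$ independently, uniformly from $[-L,L]$ if $i\in F$ and uniformly from $\{\pm L\}$ otherwise. Let $b:=\mathrm{sign}(\theta)$.
- To generate one sample $x$, draw fresh independent $y\sim\mathcal N(0,C)$ and $g\sim\mathcal N(0,I_m)$, and set
$$x_i:=y_i\tanh\theta_i+g_i/\cosh\theta_i.$$

**Lemma 4.** Given $\theta$, the samples are Gaussian with a $k$-RCS covariance $\Sigma_\theta$ satisfying $\lambda_1\le\kappa_0$ and $\lambda_2\le1$. With probability at least $11/12$ over $\theta$,
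$$\lambda_1(\Sigma_\theta)\ge(1-26\eta)\kappa_0\qquad\text{and}\qquad\sin^2\angle(b,v_1(\Sigma_\theta))\le\frac{26\eta}{1-1/\kappa_0}.$$

*Proof.* Let $p:=\tanh\theta$ and $D:=\mathrm{diag}(p)$. Then $\Sigma_\theta=DCD+I-D^2$. The diagonal of $C$ is positive, so the support of $\Sigma_\theta$ is contained in that of $C$. From $\frac{\kappa_0}m\mathbf1\mathbf1^\top\preceq C\preceq I+\frac{\kappa_0-1}m\mathbf1\mathbf1^\top$, we get
$$\frac{\kappa_0}m\,pp^\top\preceq\Sigma_\theta\preceq I+\frac{\kappa_0-1}m\,pp^\top.$$
The right inequality gives both eigenvalue upper bounds.

By Markov's inequality, $|F|\le12\eta m$ with probability at least $11/12$. Since $\tanh L\ge1-\eta$, we then have $\langle p,b\rangle\ge(1-13\eta)m$. Let $w:=b/\sqrt m$. The left inequality above and (1) give
$$(1-26\eta)\kappa_0\le w^\top\Sigma_\theta w\le\kappa_0-(\kappa_0-1)\sin^2\angle(w,v_1(\Sigma_\theta)).$$
Both remaining claims follow. ∎

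The next lemma bounds how well a private algorithm can correlate with the signs.

**Lemma 5.** Suppose $\kappa_0\le m$. In Construction 1, fix an index $j$ and a value of $\theta_j$. Let $(f_i)_{i\ne j}\in[-1,1]^{m-1}$ be the output of an $(\epsilon,\delta)$-DP algorithm on $n$ samples, with $\epsilon\le1$. Then
$$\sum_{i\ne j}\mathbb E[f_ib_i]\le\eta m+2\sqrt2\,Lnm\Big(\frac\epsilon{\sqrt{\eta m}}+\delta\Big).$$

*Proof.* Given $(\theta,y)$, the coordinates of $x$ are independent. Up to an additive constant, $x_i$ has log-density $\log\cosh\theta_i-\frac12(x_i\cosh\theta_i-y_i\sinh\theta_i)^2$. Its derivative in $\theta_i$ is
$$\psi_i=(1-g_i^2)\tanh\theta_i+g_iy_i/\cosh\theta_i.$$
The $\psi_i$ are independent and centered given $(\theta,y)$, so they are uncorrelated given $\theta$. Since $C_{ii}\le1+\frac{\kappa_0-1}m\le2$,
$$\mathbb E[\psi_i^2\mid\theta]=2\tanh^2\theta_i+C_{ii}/\cosh^2\theta_i\le2.$$
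Let $\psi^{(r)}$ be the score vector of sample $r$, and define $Z_r:=\sum_{i\in F\setminus\{j\}}f_i\psi_i^{(r)}$.

**Signal.** Let $h_i(t)$ be the expectation of $f_i$ when $\theta_i$ is set to $t$. Differentiating the conditional density of the samples gives
$$h_i(L)-h_i(-L)=\int_{-L}^L\sum_{r=1}^n\mathbb E\big[f_i\psi_i^{(r)}\mid\theta_i=t\big]\,dt.$$
Fubini's theorem applies here because $|f_i|\le1$ and $\mathbb E[|\psi_i|\mid\theta]\le\sqrt2$. Each $i\ne j$ lies in $F$ with probability $\eta$, in which case $\theta_i$ is uniform on $[-L,L]$. Therefore
$$\sum_r\mathbb EZ_r=\frac\eta{2L}\sum_{i\ne j}\big(h_i(L)-h_i(-L)\big).$$
Splitting on whether $i\in F$ also gives $\mathbb E[f_ib_i]\le\eta+\frac{1-\eta}2(h_i(L)-h_i(-L))$. Combining these,
$$\sum_{i\ne j}\mathbb E[f_ib_i]\le\eta m+\frac{(1-\eta)L}\eta\sum_r\mathbb EZ_r.\tag{3}$$

**Privacy.** Let $f'$ be the output when sample $r$ is replaced by a fresh sample, and set $Z_r':=\sum_{i\in F\setminus\{j\}}f_i'\psi_i^{(r)}$. Given $(\theta,F)$, the vector $f'$ is independent of $\psi^{(r)}$. Hence $\mathbb EZ_r'=0$ and $\mathbb E(Z_r')^2\le2\eta m$.

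Both $|Z_r|$ and $|Z_r'|$ are at most $R:=\sum_{i\in F\setminus\{j\}}|\psi_i^{(r)}|$, and $\mathbb ER\le\sqrt2\eta m$. Let $\mathbb E_{\mathcal A}$ denote expectation over the algorithm's coins only. Integrating the DP inequality over tail events gives
$$\mathbb E_{\mathcal A}(Z_r)_+\le e^\epsilon\,\mathbb E_{\mathcal A}(Z_r')_++\delta R,\qquad\mathbb E_{\mathcal A}(Z_r)_-\ge e^{-\epsilon}\,\mathbb E_{\mathcal A}(Z_r')_--\delta R.$$
Subtracting and averaging, we obtain
$$\mathbb EZ_r\le\mathbb EZ_r'+2\epsilon\,\mathbb E|Z_r'|+2\delta\,\mathbb ER\le2\sqrt2\big(\epsilon\sqrt{\eta m}+\delta\eta m\big).$$
Substituting into (3) proves the claim. ∎

It remains to turn a weakly correlated eigenvector, known only up to sign, into a statistic of this form.

**Theorem 5.** Fix $\Delta\in(0,1)$, and let $m$ be sufficiently large in terms of $\Delta$. Suppose a $(k,m,\kappa_0)$-seed exists with $\kappa<\kappa_0\le m\le d$, and put $\zeta:=1-\kappa/\kappa_0$. Every $(\epsilon,\delta)$-DP algorithm that solves Problem 1 with $\beta=1/3$ on the Gaussian instances of Model 1 has
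$$n=\Omega_\Delta\Big(\frac1{\log(2/\zeta)}\min\Big\{\frac{\sqrt{\zeta m}}\epsilon,\frac1\delta\Big\}\Big).$$

*Proof.* Let $\rho:=\frac12\sqrt{1-\Delta}$ and $\eta:=\rho^4\zeta/128$, and assume $m\ge128/\rho^4$. Run the algorithm on samples from Construction 1, padded with zeros. Let $\hat v$ consist of the first $m$ coordinates of its output.

On the event of Lemma 4, we have $\lambda_1\ge(1-\zeta/2)\kappa_0\ge\max\{\kappa,\sigma^2/2\}$ and $\lambda_2\le1$, so the instance satisfies Model 1. Since $\zeta\le1-1/\kappa_0$, we also have $\sin^2\angle(b,v)\le\rho^2/2$. Thus $b/\sqrt m$ is within distance $\rho$ of $v$ or $-v$. A successful output has $|\langle\hat v,v\rangle|\ge2\rho$, and therefore
$$\Pr\big[|\langle\hat v,b\rangle|\ge\rho\sqrt m\big]\ge\tfrac{11}{12}\cdot\tfrac23>\tfrac12.$$

Let $u:=\mathrm{clip}_1(\rho\sqrt m\,\hat v/2)$. Because $(|z|-1)_+\le z^2/4$, clipping moves this vector by at most $\rho^2m/16$ in $\ell_1$. Hence $|\langle u,b\rangle|\ge\rho^2m/4$ with probability at least $1/2$, and $\mathbb E\langle u,b\rangle^2\ge\rho^4m^2/32$.

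Expanding the square and averaging, we find an index $j$ and a value of $\theta_j$ such that
$$\sum_{i\ne j}\mathbb E[(b_ju_ju_i)\,b_i\mid\theta_j]\ge\frac{\rho^4m}{32}-1\ge\eta m+\frac{\rho^4m}{64}.$$
With $\theta_j$ fixed, $b_j$ is a constant. So $f_i:=b_ju_ju_i\in[-1,1]$ is a postprocessing of the private output, and Lemma 5 yields
$$\frac{\rho^4}{64}\le2\sqrt2\,Ln\Big(\frac\epsilon{\sqrt{\eta m}}+\delta\Big).$$
The result follows from $\eta=\Theta_\Delta(\zeta)$ and $L=O_\Delta(\log(2/\zeta))$. ∎

## 6 The Phase Transitions

We now combine the upper and lower bounds. Fix $K\ge2$, $\Delta\in(0,1)$ and $\beta=1/3$. Let $n^\star(\epsilon,\delta)$ be the least sample size for which Problem 1 is solvable under Model 1. Implied constants may depend on any parameter declared fixed.

**Theorem 6.** Fix $k\ge4$ and $\kappa>1$. The following hold for all sufficiently large $d$, all $\epsilon\in(0,1]$ and all $0<\delta\le\epsilon/\sqrt d$.

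1. If $\kappa>\kappa_k$, then $n^\star(\epsilon,0)=\Theta(\log(d)/\epsilon)$, and this is attained in polynomial time.
2. If $\kappa\le\kappa_k$, then $n^\star(\epsilon,0)=\Theta(d/\epsilon)$.
3. If $\kappa<\kappa_k$, then $n^\star(\epsilon,\delta)=\Omega(\sqrt d/\epsilon)$. This is tight up to factors polylogarithmic in $d/(\epsilon\delta)$.
4. If $\kappa=\kappa_k$, then $n^\star(\epsilon,\delta)=\Omega(d^{1/6}/(\epsilon\log d))$.

*Proof.* For item 1, Corollary 1(1) allows $s=O(1)$ in Theorem 3. The lower bound is Theorem 4 applied to the $1\times1$ seed $(\kappa)$.

For the other items, take the seed of Lemma 3(1) with $m=2\lfloor d/2\rfloor$. Item 2 follows from Theorem 4, together with Theorem 2 for $s=d$.

The lower bounds in items 3 and 4 follow from Theorem 5, with $\zeta=\Omega(1)$ and $\zeta=\Omega(d^{-2/3})$ respectively.

For tightness in item 3, Theorem 1 of [KPST26] gives an $(\epsilon,\delta)$-DP estimate of $\Sigma$ with operator error $\alpha\sigma^2$ from $\widetilde O(k^2/\alpha^2+k^{3/2}\sqrt d/(\alpha\epsilon))$ samples. Take $\alpha=\gamma\sqrt\Delta/(2K)$ and apply Fact 1. ∎

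**Theorem 7.** Fix $c>0$ and an integer $t\ge1$. Let $k$ be sufficiently large, and let $\kappa=c\sqrt k$.

1. If $c>2^{1/t}/4$ and $d\ge k^t$, then $n^\star(\epsilon,0)=O(k^t\log(ed/k^t)/\epsilon)$. In polynomial time, $O(k^{2t+1}\log(k)\log(d)/\epsilon)$ samples suffice.
2. If $d\ge k^t$, then $n^\star(\epsilon,0)=\Omega(k^t\log(ed/k^t)/\epsilon)$ in each of these cases:
   - $t=1$;
   - $t=2$ and $c<1/2$;
   - $t=3$, $c\le1/\sqrt8$, and $k-2$ is an odd power of $2$;
   - $t=5$, $c\le1/\sqrt{12}$, and $k-2$ is an odd power of $3$.
3. Let $d\ge k$. If $c\le1/4$, then $n^\star(\epsilon,0)=\Theta(d/\epsilon)$. If $c<1/4$ and $\delta\le\epsilon/\sqrt d$, then $n^\star(\epsilon,\delta)=\Omega(\sqrt d/\epsilon)$.

*Proof.* For large $k$ we have $\gamma\ge1/2$. Item 1 then follows from Corollary 1(2) and Theorems 2 and 3.

For item 2, by Theorem 4 it suffices to exhibit a seed with $\kappa_0\ge\kappa$ and $\Omega(k^t)\le m\le k^t$. For $t=1$, use the $k\times k$ matrix $\frac\kappa k\mathbf1\mathbf1^\top$. For $t=2$, use Lemma 3(3) with the largest prime $q\le k-2$, which is $(1-o(1))k$ by the prime number theorem. For $t\in\{3,5\}$, use Lemma 3(3) with $q=k-2$.

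For item 3, take the seed of Lemma 3(2) with $m=d$. Apply Theorem 4, Theorem 2 with $s=d$, and Theorem 5 with $\zeta\ge1-4c$. ∎
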